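# Robust Collaborative Learning in Near-Linear Memory via Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *collaborative prediction with expert advice*, in which $M$ agents, any number of whom may lie, share feedback on $K$ experts for $T$ rounds. Christiano showed that every honest coalition can attain regret $\tilde O(\sqrt{MT})$ by storing a weight for each agent and expert, and asked whether storage of order $M+K$ suffices. We settle this question up to polylogarithmic factors. If the recommendations given to honest agents are confidential, then $\tilde\Theta(M+K)$ bits are necessary and sufficient, and $\tilde\Theta(k(M+K))$ bits for $k$ coalitions with different tastes. If the environment can react to these recommendations, then $\Omega(MK)$ bits are necessary. Our algorithm links the agents through one differentially private counter per expert.

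## I. Introduction

A recommendation system learns faster when it pools the feedback of many participants. Pooling is risky, because participants have different tastes and some report falsely on purpose. A natural defense is to record how well each item has served each participant. For a large catalog and a large population, this table is too big to keep.

Consider a platform that advises many independent shops on which forecasting model to follow. After each decision a shop can score every model, and it reports the scores. The platform does not know which shops are similar or honest. It wants every group of honest shops to do nearly as well as the best model for that group.

Christiano [1] formalized this task and solved it with one weight per pair of agent and expert. His list of open questions asks whether storage proportional to the *sum* of the two numbers can replace their product. This is the question we answer.

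Our starting point is the federated private bandit design of Li, Song and Fragouli [2]. They pass per-arm running sums through a tree-based private counter, add a bound on the privacy error to form an optimistic index, and share the indices through a central node. We use this design for a different purpose. Each agent monitors a small random pool of arms, and the counters track how many copies of each arm are surviving in the pools. Differential privacy (DP) hides where the copies are, so they remain a representative sample even when liars react to the shared information.

### A. Related Work

Awerbuch and Kleinberg [3] introduced collaborative online learning with dishonest agents. Christiano [1] allowed arbitrary losses and arrival orders under full feedback, and obtained regret $O(\sqrt{T(M+\log K)})$ with order $MK$ stored weights. Spreading good arms between small active sets has been used in stochastic multi-agent bandits [4], [5]. Stochastic bandits with unknown groups of users are studied in [6], [7].

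Memory bounds are well understood for a single learner. Following Peng and Zhang [8], Peng and Rubinstein [9] obtained regret $\tilde O(\sqrt{KT/S})$ with memory $S$ against oblivious losses, matching a lower bound of Srinivas *et al.* [10]. Running their algorithm separately for each agent, with total memory $\tilde O(M+K)$, gives regret $\tilde O(\sqrt{MT\min\{M,K\}})$. We know of no better earlier bound at this memory.

Our local pools adapt two ideas from [8], [9]: evicting an expert that a chain of other experts can match, and choosing the evictors at random. We prove all the properties that we need. Using DP to protect a sample from an adaptive observer goes back to [11], [12], and appears for single-learner expert problems in [9], [13]. Our first lower bound builds on Shamir's hide-and-seek argument [14].

### B. Main Contributions

i) We give a master-worker algorithm with regret $\tilde O(\sqrt{MT})$ and memory $\tilde O(M+K)$ that tolerates any number of adaptive liars. This improves the storage of [1], and the regret obtainable from [9], by factors of $\min\{M,K\}$ and $\sqrt{\min\{M,K\}}$ respectively, up to logarithms. For $k$ coalitions, the same total regret takes memory $\tilde O(k(M+K))$.

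ii) We prove that, over long horizons, $S$ bits force regret $\Omega(\sqrt{MT\cdot k(M+K)/S})$. Our memory is therefore optimal up to logarithms for every $k$.

iii) We show that our confidentiality assumption is necessary. Without it, regret is linear in $T$ unless $S=\Omega(MK)$.

## II. System Model and Problem Formulation

### A. Collaborative Learning Framework

There are $M$ agents, $K\ge2$ arms (experts), and $T\ge\max\{M,2\}$ rounds. In round $t$ an agent $i_t$ arrives and the system recommends an arm $a_t$. The agent then reports a loss vector $\ell_t\in[0,1]^K$. The regret of a set $H$ of agents is

$$R(H)=\mathbb E\Big[\max_{j}\sum_{t:\,i_t\in H}\big(\ell_t(a_t)-\ell_t(j)\big)\Big].$$

Let $H_1,\dots,H_k$ be disjoint *coalitions* of honest agents, where $k\le\min\{M,K\}$. They are fixed in advance and unknown to the system, which knows only $M,K,T,k$. We want to bound $R_k=\sum_p R(H_p)$ for every choice of coalitions. The basic problem of [1] is $k=1$.

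An adversarial environment chooses all $i_t$ and $\ell_t$ adaptively. It controls the agents outside the coalitions and sees their recommendations. We distinguish two models.

- In the *confidential model*, it never sees the recommendations given to coalition members. This includes the case of arbitrary honest losses fixed in advance, together with adaptive liars.
- In the *exposed model*, it sees each such recommendation once the round ends.

The system uses *memory $S$* if everything it carries from one round to the next, apart from the round number, fits in $S$ bits. This is the total over all nodes, and stored random bits count.

Even unlimited memory cannot beat regret of order $\sqrt{MT}$. With fair-coin losses on two arms, each agent trails its better arm by $\Omega(\sqrt{T/M})$ in expectation, and the agents split into two sets according to that arm.

### B. Differential Privacy

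**Definition 1.** A mechanism with discrete outputs is $\epsilon$-differentially private if changing one input record changes the probability of every output by a factor of at most $e^{\epsilon}$.

We use the binary tree counter [15], [16], which is the fixed-horizon component of the hybrid mechanism in [2]. A *dyadic interval* is a set of integers $(s,s+2^p]$ with $2^p$ dividing $s$. Let $h=\lceil\log_2T\rceil+1$. Given an integer stream $x_j(t)$, the counter releases

$$y_{j,D}=\sum_{t\in D}x_j(t)+\zeta_{j,D}$$

at the end of each dyadic interval $D\subseteq(0,T]$. The noises are independent integers with $\Pr\{\zeta=z\}\propto e^{-|z|/(4h)}$.

The private estimate $\tilde n_j(t)$ of $n_j(t)=\sum_{t'\le t}x_j(t')$ is the sum of $y_{j,D}$ over the at most $h$ maximal dyadic subintervals of $(0,t]$. The counter stores $O(h)$ integers.

## III. Collaborative Learning with Private Counters

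We use the parameters

$$\lambda=\lceil\ln(13KT^3)\rceil,\qquad \upsilon=4h^2\lambda,\qquad W=(12Mh+3K)\upsilon,\qquad g=\Big\lceil\frac{kW}{Mh}\Big\rceil .$$

Let $\tau$ be the least power of two that is at least $\max\{2,T/M\}$, and let $r=\lceil\sqrt\tau\ln(11\tau^2g)\rceil$. Note that $\tau\le\min\{2^{h-1},2T/M\}$ and $g\ge12\upsilon$. We round all losses down to multiples of $1/T$, which changes each $R(H)$ by at most 1.

### A. DP-Master-worker pool algorithm

The visits of each agent are cut into consecutive *sessions* of $\tau$ visits, so there are at most $2M$ sessions. A worker runs each session, starting from an empty pool. Within a session we number visits by $c=1,\dots,\tau$. We write $L_j(s,c)$ for the total loss of arm $j$ on the visits in $(s,c]$.

A *candidate* $u=(j_u,I_u)$ consists of an arm and a dyadic interval $I_u\subseteq(0,\tau]$. Its *birth time* $s_u$ is the left endpoint of $I_u$. Repeated copies count as distinct candidates.

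Let $J_c$ be the longest dyadic interval that ends at $c$. A candidate is *due* at $c$ if $I_u\subseteq J_c$. It has at most $h$ due times, the first of which is the right endpoint of $I_u$. A pool member is *mature* once it has survived its first due time.

**Definition 2 (Covering).** Let $F$ be a set of candidates due at $c$. A *chain* for $u$ is a sequence $f_1,\dots,f_m\in F$, with $m\ge1$, such that $s_{f_1}\le s_u\le s_{f_2}\le\dots\le s_{f_m}$. It follows the arm of $f_1$ from time $s_u$, and switches to the arm of $f_p$ at time $s_{f_p}$ for each $p\ge2$. Its *cost* is its loss on $(s_u,c]$ plus $mr$. We say that $F$ *covers* $u$ if some chain has cost at most $L_{j_u}(s_u,c)+3r$.

**Algorithm 1: Worker, at visit $c$ of a session (round $t$)**

1. For each dyadic interval $I\subseteq(0,\tau]$ whose first visit is $c$, obtain $g$ independent arms $j\sim\pi_t$ from the master. Add each $(j,I)$ to the pool with score $z=0$.
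2. Pick a pool member $u$ with probability $p_u\propto\exp(z_u/\sqrt\tau)$, and recommend $j_u$.
3. Observe $\ell_t$. Let $b_c$ be $\sum_up_u\ell_t(j_u)$ rounded down to a multiple of $1/T$. Set $z_u\leftarrow\max\{0,\,z_u+b_c-\ell_t(j_u)\}$ for every $u$.
4. Put each due pool member into a *filter* $F$ independently with probability $1/(2h)$. Remove $F$ and every due member that $F$ covers.
5. Send the master $x_j(t)$, the net change in the number of mature members with arm $j$.

**Algorithm 2: Master, in round $t$**

1. Form the indices $w_j(t)=\max\{1,\ \tilde n_j(t-1)+2\upsilon\}$.
2. Answer the worker's requests with draws from $\pi_t(j)=w_j(t)/\sum_{j'}w_{j'}(t)$.
3. Insert $x_j(t)$ into the counter of arm $j$, for every $j$.

When a session ends its state is erased, but its mature members stay counted.

To bound memory in the worst case, the system gives up and recommends arm 1 forever if some $|\zeta_{j,D}|$ exceeds $4h\lambda$, or if more than $6\upsilon$ due members survive one execution of Step 4. The lemmas and Theorem 1 concern the version without this rule. The proof of Theorem 2 accounts for the difference.

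### B. Privacy, regret and memory

**Lemma 1 (Privacy error bound).** With probability at least $1-4KTe^{-\lambda}$, all $|\zeta_{j,D}|\le4h\lambda$, and for all $j$ and $t$,

$$n_j(t-1)+\upsilon\le w_j(t)\le n_j(t-1)+3\upsilon .$$

*Proof.* There are at most $2KT$ noises. Each exceeds $4h\lambda$ in absolute value with probability at most $2e^{-\lambda}$. An estimate contains at most $h$ noises, so its error is otherwise at most $\upsilon$. ∎

For the analysis, imagine that the $h$ filter coins of every possible draw are tossed in advance, one for each due time. Call a draw *passive* if none of its coins would put it in a filter. This has probability $(1-\frac1{2h})^h\ge\frac12$.

Fix a coalition $H$, and fix the environment's own randomness. Let $\xi=(\xi_d)$ list the arms of the passive draws $d$ made for agents in $H$, and let $\pi_d$ be the distribution used for draw $d$. Let the *view* $\mathcal V$ consist of all filter coins, all releases $y_{j,D}$, the arms of all other draws, and the recommendations to agents outside $H$.

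**Theorem 1 (Privacy of the passive draws).** In the confidential model, $\mathcal V$ determines all arrivals, losses, sampling distributions and filters. Moreover, for every passive draw $d$ of $H$ and every arm $j$,

$$\Pr\{\xi_d=j\mid\mathcal V,\ \xi_{-d}\}\ \ge\ \pi_d(j)/e .$$

*Proof.* The view contains everything that the environment sees, so it determines the arrivals and losses. The releases determine every $\pi_t$. Filters contain no passive candidates, and a candidate's removal depends only on itself, its coins, the filter and the losses. By induction on time, $\mathcal V$ determines all filters.

It follows that $\mathcal V$ and $\xi_d$ determine whether and when candidate $d$ matures and leaves. This candidate contributes at most one $+1$ and one $-1$ to the streams. Recommendations to $H$ affect no other variable. Multiplying the conditional probabilities of the successive random choices therefore gives

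$$\Pr\{\mathcal V=v,\ \xi\}=C(v)\,\Gamma(v,\xi)\prod_d\pi_d(\xi_d),$$

$$\Gamma(v,\xi)=\exp\Big(-\frac1{4h}\sum_{j,D}\Big|y_{j,D}-\sum_{t\in D}x_j(t)\Big|\Big),$$

where $C(v)$ does not depend on $\xi$. With $v$ fixed, changing one $\xi_d$ changes the streams by at most 4 in $\ell_1$ norm. Each round lies in at most $h$ intervals $D$, so $\Gamma$ changes by a factor of at most $e$. This is the DP guarantee with $\epsilon=1$, and Bayes' rule gives the claim. ∎

**Theorem 2 (Regret and memory).** In the confidential model, Algorithms 1 and 2 use $O\big(k(M+K)\log^9(KT)\big)$ bits and guarantee

$$R_k=O\big(\sqrt{MT}\,\log^4(KT)\big).$$

*Proof outline.* A random filter covers all but polylogarithmically many due members, which bounds the memory. Large regret against arm $j$ implies that there are many intervals at which a copy of $j$, had it been drawn, would never have been covered. By Theorem 1, passive copies land on these intervals at nearly their nominal rate. They stay counted forever, so the index of $j$ keeps doubling. Since the indices sum to at most $W$, this can happen only logarithmically often. The full proof is in Appendix C.

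*Remark:* The intervals on which a copy would survive are known only in hindsight. An environment that could locate the copies of $j$ could get exactly those copies covered, while $j$ stayed valuable everywhere else. Theorem 1 rules this out, even if the environment sees every counter release and the pools of all dishonest agents.

## IV. Memory Lower Bounds

**Theorem 3 (Confidential model).** Let $T\ge M^4K$ be a multiple of $M$. For every system with memory $S\ge1$, there are $k$ coalitions and an environment that ignores all recommendations such that

$$R_k=\Omega\Big(\sqrt{MT\cdot k(M+K)/S}\Big).$$

*Proof outline.* We plant an arm that helps a random half of a group and hurts the other half. The signs cancel when feedback is pooled, so each stored bit says little about the planted arm. See Appendix D.

**Theorem 4 (Exposed model).** Let $K\ge4$ and $m=\lfloor K/4\rfloor$, and let $T$ be a multiple of $Mm$. For every system with memory $S\le Mm/256$, there are a coalition $H$ and an environment in the exposed model with

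$$R(H)\ge\frac{T}{256\sqrt K}.$$

*Proof outline.* An arm temporarily loses its advantage for an agent once it is recommended to that agent. The system must then remember a constant fraction of every agent's good arms. See Appendix E.

*Remark:* Theorems 2 and 3 show that the memory needed for regret $\tilde O(\sqrt{MT})$ is $\tilde\Theta(k(M+K))$. Theorem 4 shows that in the exposed model the $MK$ storage of [1] cannot be improved beyond logarithmic factors.

## V. Conclusion

We determined, up to polylogarithmic factors, the memory needed for optimal regret in robust collaborative prediction with expert advice. When honest recommendations are confidential, small local pools and one private counter per arm replace the table of all agents and arms. When they are exposed, memory of the size of that table is needed. We did not optimize the logarithmic factors, and we do not know whether Theorem 3 is tight for memory far below $k(M+K)$.

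## Appendix

### A. Useful facts

Information is measured in nats.

**Fact 1 (Chernoff bound).** Let $X$ be a sum of indicators, each equal to 1 with probability at least $q_d$ given the preceding ones. If $\mu=\sum_dq_d$, then $\Pr\{X<\mu/2\}\le e^{-\mu/8}$.

**Fact 2 (Strong data processing; Ahlswede and Gács, see [17]).** Let $(\sigma_i,X_i)$ be independent pairs of uniform signs with $\mathbb E[\sigma_iX_i]=\Delta$. If $\sigma\to X\to Y$ is a Markov chain, then $I(\sigma;Y)\le\Delta^2I(X;Y)$.

**Fact 3 ([18]).** Suppose that $\mathbb E\,e^{\alpha\phi(\sigma,A)}\le e^{\alpha^2v/2}$ for all real $\alpha$ and each fixed value $A$. Then $\mathbb E\,\phi(\sigma,A)\le\sqrt{2vI(\sigma;A)}$ for any random $A$.

### B. Lemmas

The first lemma is a variant of the fixed-share bound [19].

**Lemma 2 (Tracking the pool).** If $u$ is in the pool during all visits in $(s,c]$, then $\sum_{c'\in(s,c]}b_{c'}\le L_{j_u}(s,c)+r$.

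*Proof.* Let $\Phi=\sum_u\exp(z_u/\sqrt\tau)$. A session creates at most $2\tau g$ candidates, and each adds 1 to $\Phi$ at birth. Removals decrease $\Phi$.

For Step 3, use $e^{\max\{0,x\}}\le1+e^x$, the bound $e^x\le1+x+x^2$ for $|x|\le1$, and $\sum_up_u(b_c-\ell_t(j_u))\le0$. They show that the new value is at most $(1+1/\tau)\Phi+2\tau g$.

Hence $\Phi\le e(2\tau g+2\tau^2g)\le11\tau^2g$ throughout, so $z_u\le r$. After visit $c$, the score $z_u$ is at least $\sum_{c'\in(s,c]}b_{c'}-L_{j_u}(s,c)$. ∎

**Lemma 3 (Few candidates are essential).** In any set $F$ of candidates due at $c$, at most $3h$ members $u$ are not covered by $F\setminus\{u\}$.

*Proof.* Number these members $1,\dots,m$ so that $s_1\le\dots\le s_m$, and assume $m\ge4$. Write $\Lambda_u(s)=L_{j_u}(s,c)$. For $u<v$, the chain consisting of $u$ alone does not cover $v$, so

$$\Lambda_u(s_v)-\Lambda_v(s_v)>2r.\tag{1}$$

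Thus $d_v:=\Lambda_{v-1}(s_v)-\Lambda_v(s_v)-r$ lies in $(1,\tau]$ for $2\le v\le m$.

For $2\le v\le m-2$, consider the chain $v-1,v+1,\dots,m$ for $v$. It has $m-v+1$ members, and its cost telescopes to

$$\Lambda_{v-1}(s_v)-\big[\Lambda_{v-1}(s_{v+1})-\Lambda_{v+1}(s_{v+1})\big]-\sum_{u\ge v+2}d_u+2r .$$

By (1), this is less than $\Lambda_{v-1}(s_v)-\sum_{u\ge v+2}d_u$. It also exceeds $\Lambda_v(s_v)+3r$, because $v$ is not covered. Therefore $d_v>\sum_{u\ge v+2}d_u$.

The tail sums $D_v=\sum_{u\ge v}d_u$ consequently satisfy $D_v>2D_{v+2}$, and

$$2^{h-1}\ge\tau\ge d_2>D_4>2^{\lfloor(m-4)/2\rfloor}.$$

This gives $m\le2h+1\le3h$. ∎

**Lemma 4 (Pool size).** Given any history, more than $6\upsilon$ due members survive Step 4 with probability at most $e^{-\lambda}$. If this never happens, every session has at most $6h\upsilon$ mature members and $hg$ immature members at all times.

*Proof.* We use the leave-one-out argument of [20]. Let $F'$ contain each due member independently with probability $q=1/(2h\lambda)$. Whether $F'\setminus\{u\}$ covers $u$ is independent of whether $u\in F'$. So the expected number of members that would survive the filter $F'$ is

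$$\frac{1-q}{q}\ \mathbb E\,\big|\{u\in F':\ F'\setminus\{u\}\text{ does not cover }u\}\big|\le\frac{3h}{q}=\frac{3\upsilon}2 ,$$

by Lemma 3. By Markov's inequality, more than $6\upsilon$ would survive with probability at most $1/4$.

The true filter uses fresh coins, and it can be coupled to contain $\lambda$ independent copies of $F'$. Enlarging a filter only removes more members. This proves the first claim.

After visit $c$, the interval of a mature member lies in one of the at most $h$ maximal dyadic subintervals of $(0,c]$. Each of these equals $J_{c'}$ for its right endpoint $c'$, so the member was due at $c'$ and survived. This gives at most $6h\upsilon$ mature members. The intervals of immature members all contain a common visit, and at most $h$ dyadic intervals do so. ∎

Call a dyadic interval $I$ of a session *lasting for arm $j$* if all its visits take place by round $T$, and the filter does not cover $(j,I)$ at any due time that takes place. This definition does not require that $(j,I)$ was actually drawn.

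**Lemma 5 (Regret creates lasting intervals).** If a session has $n$ visits and $Q$ intervals lasting for $j$, then

$$\sum_{c\le n}b_c-L_j(0,n)\le(Q+1)\Theta,\qquad\Theta=6hr+1 .$$

*Proof.* Let $f(c)=\sum_{c'\le c}b_{c'}-L_j(0,c)$. Then $f(0)=0$, and $f$ moves by at most 1 per visit. If a candidate with arm $j$ and birth time $s$ is covered at $c$, applying Lemma 2 to each piece of the chain gives

$$f(c)-f(s)\le3r.\tag{2}$$

Suppose that $f(n)>m\Theta$ for an integer $m\ge1$. For $0\le p\le m$, let $c_p$ be the last time in $[0,n]$ at which $f\le p\Theta$. Then $p\Theta-1<f(c_p)\le p\Theta$ and $c_0<\dots<c_m<n$. It suffices to find a lasting interval inside each $(c_p,c_{p+1}]$.

Split $(c_p,c_{p+1}]$ into its maximal dyadic subintervals, with endpoints $\alpha_0<\dots<\alpha_v$, where $v\le2h$. Put $\phi_u=\min_{u'\ge u}f(\alpha_{u'})$. Since $\phi_v-\phi_0>6hr$, some $u$ has $\phi_u-\phi_{u-1}>3r$. For this $u$ we have $\phi_{u-1}=f(\alpha_{u-1})$. Take $I=(\alpha_{u-1},\alpha_u]$.

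Dyadic intervals are nested or disjoint, so a due time $c\le n$ of $I$ either belongs to $\{\alpha_u,\dots,\alpha_v\}$ or exceeds $c_{p+1}$. In the first case $f(c)\ge\phi_u$. In the second case $f(c)>(p+1)\Theta\ge\phi_u$. In both cases $f(c)-f(\alpha_{u-1})>3r$, so $I$ is lasting by (2). ∎

### C. Proof of Theorem 2

*Memory.* By Lemma 4 and the give-up rule, an active session has at most $h(g+6\upsilon)\le2hg$ candidates, with at most $h(6\upsilon+1)$ distinct birth times. For each candidate we store its description, its score, and its loss since each birth time in the pool that is no earlier than its own. These data determine all chain costs, and each number takes $O(\lambda)$ bits.

At most $M$ sessions are active, and $Mhg=O(kW)$. The workers therefore use $O(kW\cdot h\upsilon\lambda)=O(k(M+K)\lambda^9)$ bits. The counters use $O(Kh\lambda)$ bits.

*Batches.* Fix a coalition $H$ and an arm $j$. Let $N_H$ be the number of sessions of agents in $H$, and let $Q_j$ be the number of their intervals that are lasting for $j$. An interval is *born* in the round of its first visit.

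Order the lasting intervals by birth round, and cut them into consecutive batches $0,1,2,\dots$ of size $hN_H+A$, where $A=\lceil44W/g\rceil$. The last batch may be shorter. Let $t_p$ be the first birth round in batch $p$.

Suppose that batch $p+1$ exists. Consider the intervals of batch $p$ that are not completed before round $t_{p+1}$. Within one session, they all contain that session's next visit, so there are at most $h$ of them. Hence at least $A$ intervals of batch $p$ are completed before $t_{p+1}$.

Let $B_p$ be the set of passive draws made for these completed intervals, and define

$$X_p=\big|\{d\in B_p:\xi_d=j\}\big|,\qquad\mu_p=\frac1e\sum_{d\in B_p}\pi_d(j).$$

A passive candidate with arm $j$ on a lasting interval matures and is never removed. Therefore

$$n_j(t-1)\ge X_p\quad\text{for all }t\ge t_{p+1}.\tag{3}$$

By Theorem 1, $\mathcal V$ determines $N_H$, the lasting intervals, $B_p$ and $\mu_p$. Applying Theorem 1 and Fact 1 conditionally on $\mathcal V$ gives

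$$\Pr\{\mu_p\ge8\lambda\ \text{ and }\ X_p<\mu_p/2\}\le e^{-\lambda}.\tag{4}$$

*The good event.* Let $\mathcal E$ be the event that all of the following hold.

- The conclusion of Lemma 1 holds.
- No execution of Step 4 leaves more than $6\upsilon$ due members.
- At least $g/4$ of the draws for every interval are passive.
- The event in (4) occurs for no $j$ and no $p$.

For the third item, there are at most $6T^2$ possible intervals over all agents and sessions. Each fails with probability at most $e^{-g/16}\le e^{-\lambda}$ by Fact 1. For the fourth, there are at most $2T$ batches per arm. Thus

$$\Pr\{\mathcal E^c\}\le(4KT+T+6T^2+2KT)e^{-\lambda}\le1/T .$$

On $\mathcal E$ the system never gives up. Lemmas 1 and 4 also give $\sum_jw_j(t)\le2M\cdot6h\upsilon+3K\upsilon=W$.

*Doubling.* We claim that on $\mathcal E$, if batch $p$ exists, then $w_j(t)\ge2^p\upsilon$ for all $t\ge t_p$. For $p=0$ this follows from Lemma 1. If it holds for $p$ and batch $p+1$ exists, then

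$$\mu_p\ge A\cdot\frac g4\cdot\frac{2^p\upsilon}{eW}\ge4\cdot2^p\upsilon\ge8\lambda .$$

So $X_p\ge2^{p+1}\upsilon$, and (3) with Lemma 1 proves the claim for $p+1$.

Since $w_j(t)\le W$, there are at most $1+\log_2(W/\upsilon)=O(\lambda)$ batches. Since $A\le44Mh/k+1$, we obtain, for every arm $j$,

$$Q_j=O\big(\lambda h\,(N_H+M/k)\big).$$

*Regret.* Sum Lemma 5 over the sessions of $H$. On $\mathcal E$, the total of the values $b_c$ exceeds the loss of each arm $j$ by at most

$$\Theta\,(N_H+Q_j)=O\big(\lambda^4\sqrt\tau\,(N_H+M/k)\big).$$

In a round of $H$, the loss vector is chosen without seeing the recommendation. The conditional expected loss of the recommendation is therefore at most $b_c+1/T$. Rounding and the event $\mathcal E^c$, including the give-up rule, add $O(1)$ to the regret. Hence

$$R(H)=O\big(\lambda^4\sqrt\tau\,(\mathbb E N_H+M/k)\big).$$

Finally, sum over the $k$ coalitions, using $\sum_pN_{H_p}\le2M$ and $\tau\le2T/M$. ∎

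### D. Proof of Theorem 3

We bound the regret averaged over a random instance, so we may fix all random bits of the system.

*The instance.* Choose integers $1\le G\le M$ and $2\le K'\le K$. Split the agents into $G$ groups of size at most $2M/G$. The agents arrive in round-robin order for $n=T/M$ cycles. Set

$$\Delta=\frac1{18}\sqrt{\frac{GK'}{nS}} .$$

Since $n\ge M^3K$, we have $M\Delta\le1/2$ and $n\ge G$.

Each group $\gamma$ has an independent parameter $\theta_\gamma$. With probability $1/2$ it is null, written $\theta_\gamma=0$. Otherwise it is a pair $(j,\sigma)$, where $j\in[K']$ is a uniform planted arm and $\sigma$ gives each agent in the group an independent uniform sign.

Given $\theta$, all losses are independent and have the form $(1-X)/2$ with $X\in\{\pm1\}$. The mean of $X$ is $\Delta\sigma_i$ for agent $i$ on its group's planted arm, and is 0 in all other cases.

*One cycle.* Fix a group $\gamma$, the other parameters $\theta_{-\gamma}$, and the state at the start of a cycle. Let $Y$ be the state at a given point of that cycle, and let $X_\gamma$ be the group's data in the cycle. Write $P_0$ and $P_{j,\sigma}$ for the laws of $Y$ under the possible values of $\theta_\gamma$.

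The likelihood ratio $\rho=dP_{j,\sigma}/dP_0$ is at least $(1-\Delta)^M\ge1/2$. In this range $\rho-1-\ln\rho\le2(\rho\ln\rho-\rho+1)$, as a comparison of second derivatives shows. Hence $\mathrm{KL}(P_0\|P_{j,\sigma})\le2\,\mathrm{KL}(P_{j,\sigma}\|P_0)$.

For fixed $j$, averaging the law of one cycle over $\sigma$ gives the null law. So $\mathbb E_\sigma\mathrm{KL}(P_{j,\sigma}\|P_0)=I(\sigma;Y)$. By Fact 2, this is at most $\Delta^2I_0(X_{\gamma,j};Y)$, where $X_{\gamma,j}$ is column $j$ of $X_\gamma$ and $I_0$ is computed under $\theta_\gamma=0$. The columns are independent, so

$$\mathbb E_{j,\sigma}\,\mathrm{KL}(P_0\|P_{j,\sigma})\le\frac{2\Delta^2}{K'}\,I_0(X_\gamma;Y).\tag{5}$$

*All cycles.* Let $Z_c$ be the state after cycle $c$, let $X^c_\gamma$ be the group's data in that cycle, and put $I_\gamma=\sum_cI(X_\gamma^c;Z_c\mid Z_{c-1},\theta)$. Given $(Z_{c-1},\theta)$, the groups' data are independent. Therefore $\sum_\gamma I_\gamma\le nS$.

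Consider a round $t$ with $i_t$ in group $\gamma$. Let $\kappa_t$ be the KL divergence from the law of the state before round $t$ under $\theta_\gamma=0$ to its law under $\theta_\gamma=(j,\sigma)$, averaged over $\theta_{-\gamma}$, $j$ and $\sigma$.

Apply the chain rule and (5) to the completed cycles and to the last partial cycle. The earlier states are averaged under the null law, which does not depend on $(j,\sigma)$. Since $\theta_\gamma=0$ has probability $1/2$, the information terms of the completed cycles sum to at most $2I_\gamma$. The partial cycle contributes at most $S$. Thus $\kappa_t\le\frac{2\Delta^2}{K'}(2I_\gamma+S)$, and

$$\frac1T\sum_t\kappa_t\le\frac{2\Delta^2}{K'}\Big(\frac{4nS}{G}+S\Big)\le\frac{10\,n\Delta^2S}{GK'}\le\frac1{32}.$$

By Pinsker's and Jensen's inequalities, the corresponding total variation distances average to at most $1/8$.

*Regret.* If the state has the null law and $(j,\sigma)$ is drawn independently, the event $\{\sigma_{i_t}=1,\ a_t\ne j\}$ has probability at least $1/4$. Given that the group is not null, it therefore has probability at least $1/8$ on average over $t$.

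Let $H_j$ be the set of agents with sign $+1$ and planted arm $j$. A round of $H_j$ with $a_t\ne j$ costs $\Delta/2$ in expectation against arm $j$. So for some fixed $\theta$,

$$\sum_jR(H_j)\ge T\cdot\frac12\cdot\frac18\cdot\frac\Delta2=\frac1{576}\sqrt{\frac{MT\cdot GK'}{S}} .$$

At most $\min\{G,K'\}$ of the sets $H_j$ are nonempty. If $K\ge M$, take $(G,K')=(k,K)$. Otherwise take $(G,K')=(M,\max\{k,2\})$, and when $k=1$ keep the set with the larger regret. In both cases $GK'\ge k(M+K)/2$. ∎

### E. Proof of Theorem 4

Again fix the system's random bits. Let $\sigma_{ij}$ be independent uniform signs, and let $\Delta=1/(32\sqrt K)$. Agents arrive in round-robin order, and time is divided into *windows* of $m$ cycles.

The losses are conditionally independent Bernoulli variables. The loss of arm $j$ for agent $i$ has mean $1/2$ if $j$ was recommended to $i$ in an earlier round of the current window. Otherwise it has mean $1/2-\Delta\sigma_{ij}$.

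Fix a window. Let $A_i$ be the set of arms recommended to agent $i$ in it, so that $|A_i|\le m$. The tuple $A$ is determined by the initial state and the $MmK$ losses of the window. Each loss has conditional KL divergence at most $4\Delta^2$ from a fair coin. Hence

$$I(\sigma;A)\le S+4\Delta^2MmK\le Mm/128 .$$

Let $H_j=\{i:\sigma_{ij}=1\}$ and $\phi_j=\sum_{i\in H_j}\sum_{j'\in A_i\setminus\{j\}}\sigma_{ij'}$. For fixed $A$, and conditionally on column $j$ of $\sigma$, this is a sum of at most $Mm$ independent signs. Fact 3 gives $\mathbb E\phi_j\le Mm/8$.

Now measure conditional mean gains relative to a loss of $1/2$ per round. For $i\in H_j$, the system gains $\Delta\sum_{j'\in A_i}\sigma_{ij'}$ in the window. Arm $j$ gains $\Delta m$ if $j\notin A_i$. If $j\in A_i$, it gains at least $\Delta$, which offsets the system's term $j'=j$.

The expected regret of $H_j$ against arm $j$ in the window is therefore at least

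$$\Delta\,\mathbb E\big[m\,|\{i\in H_j:j\notin A_i\}|-\phi_j\big].$$

Averaged over $j$, the expected size of this set is at least $M(1/2-m/K)\ge M/4$. So the average regret is at least $\Delta Mm/8$ per window. Summing over the $T/(Mm)$ windows, some fixed $\sigma$ and $j$ satisfy $R(H_j)\ge\Delta T/8=T/(256\sqrt K)$. ∎
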